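# Virtual Statistics in Simulation via Cross-Validated *k* Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual statistic estimates the performance of a simulated system given that an arrival occurs at a specified time. Lin, Nelson, and Pei (2019) estimate mean virtual performance by averaging $k$ nearest neighbors from $n$ replications. Their consistency theorem concerns a deterministic $k$, whereas their algorithm chooses $k$ by leave-one-replication-out cross-validation. We prove that the estimator returned by the algorithm is consistent at almost every arrival time, even when the search for $k$ is unrestricted. We assume that arrivals occur singly, that no fixed time has an arrival with positive probability, and that the arrival count and total absolute output of a replication have finite variance. Dependence within a replication is otherwise arbitrary. Suppose further that these totals have all moments, the output is noisy, the arrival rate is piecewise smooth and bounded away from zero on a finite horizon, and the mean response is continuous, piecewise smooth, and has nonzero slope at an endpoint. We show that cross-validation then selects $k\sim cn^{3/4}$, and we identify $c$. At regular times away from the break points, the estimator satisfies a central limit theorem with no asymptotic bias, which yields valid confidence intervals.

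**Keywords:** Simulation, Statistical Analysis • Cross-Validation • Queues: Nonstationary

## 1. Introduction

Long-run averages say little about a service system whose load changes through the day. A customer who plans to arrive at time $\tau_0$ cares about the wait experienced by arrivals at that time. This is an example of *virtual performance*, and we denote its mean by $v(\tau_0)$. A simulation typically produces no arrival at exactly $\tau_0$, so $v(\tau_0)$ must be inferred from arrivals nearby.

Lin et al. (2019) pool $n$ independent replications and average the outputs of the $k$ arrivals closest to $\tau_0$. Their main result, Theorem 2, states that this $k$-nearest-neighbor ($k$nn) estimator is consistent for deterministic $k$ with $k\to\infty$ and $k/n\to0$. In practice they use a value $k^\star$ chosen from the same data by leave-one-replication-out cross-validation (CV). They leave open whether $k^\star/n\to0$, whether the cross-validated estimator is consistent, and where to search for $k^\star$.

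We strengthen their theorem in three steps.

1. **Consistency.** Under second moments and for nonatomic arrival times, the cross-validated estimator is consistent at every regular time, and almost every time is regular (Theorem 1). Deterministic $k$ and unrestricted search are both special cases.
2. **Optimality.** Under all moments, with noisy output, arrivals throughout a finite horizon, and nonconstant $v$ of bounded variation, CV attains the best integrated squared error to first order, up to a remainder $n^{-1+\epsilon}$ (Theorem 2).
3. **Limit distribution.** Under additional piecewise smoothness and a nonzero endpoint slope, $k^\star\sim cn^{3/4}$. At regular times away from break points, the estimator is asymptotically normal at rate $n^{3/8}$ and centered at $v(\tau_0)$ (Theorems 3 and 4).

Section 2 explains why existing theory does not apply, and Section 3 sets out the model. Sections 4–6 treat consistency, the selected $k$, and error measurement. Section 7 verifies the assumptions for a queue, and Section 8 concludes. Two longer proofs are in the appendices.

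## 2. Issues in Analyzing a Cross-Validated Virtual Statistic

The first issue is that neighbors share replications. Lin et al. (2019) reduce consistency to the independent case of Devroye (1981) through their Theorem 1, which asserts that the neighbors come from distinct replications with probability tending to one whenever $k/n\to0$. That assertion needs a stronger growth condition. With Poisson arrivals, the replication labels of the pooled arrivals are independent and uniform. The probability that $k$ of them are distinct is
$$\prod_{l<k}(1-l/n)\le e^{-k(k-1)/(2n)},$$
which tends to zero when $k\gg\sqrt n$. CV selects values in this range (Theorem 3), so a different argument is required.

The second issue is that arrival times are informative. Results on cross-validated $k$nn regression include consistency in average squared error (Li 1984), asymptotic optimality (Li 1987), and a regret bound of order $\sqrt{\log n/n}$ (Azadkia 2019). These assume independent, centered errors given the design. Leaving out whole clusters goes back to Rice and Silverman (1991). Xu and Huang (2012) justify it for penalized splines, and Shimizu (2024) develops kernel regression under cluster sampling. Both require errors to have mean zero given *all* covariates of the cluster. A queue that starts empty violates this: its first customer waits zero, whatever $v$ may be at that time. Xu et al. (2022) allow dependence between times and outputs, but within a log-Gaussian Cox model. Our proofs never condition on the arrival times.

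The third issue is that CV controls a global error, whereas a virtual statistic concerns one time. For independent data, Collomb et al. (1985) study pointwise consistency of cross-validated window estimates, and Bhattacharya and Mack (1987) and Portier (2021) give local limit theorems for $k$nn. Lin and Nelson (2017) extend virtual statistics to variances and derivatives. We know of no earlier pointwise consistency theorem or limit distribution for the cross-validated virtual statistic.

## 3. Problem and Method

A replication is a finite sequence $(t_i,Y_i)$, $i=1,\dots,M$, of arrival times $0\le t_1<\dots<t_M$ and real outputs. We observe $n$ independent and identically distributed (i.i.d.) replications. For a function $f(t,y)$ and a set $I$, define
$$\xi(f;I)=\sum_{i\le M}f(t_i,Y_i)\mathbf 1\{t_i\in I\},\qquad N(I)=\xi(1;I),\qquad Z(I)=\xi(1+|y|;I).$$
We omit $I$ when $I=\mathbb R$. A subscript $j$ refers to replication $j$, and a subscript $J\subset[n]=\{1,\dots,n\}$ denotes the sum over $j\in J$. Let $\Lambda(I)=\mathrm EN(I)$ and $\mu=\mathrm EM$. The following assumption is in force throughout.

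**Assumption 1.** $0<\mathrm EZ^2<\infty$, and $\Lambda$ has no atoms.

The virtual performance distributions $F_t$ are defined by
$$\mathrm E\,\xi(f)=\iint f(t,y)\,F_t(dy)\,\Lambda(dt).\tag{1}$$
We fix a version with finite second moments and write $v(t)$ and $\sigma^2(t)$ for its mean and variance. Let $\Sigma=\int\sigma^2d\Lambda$. The norm $\|\cdot\|$ and inner product are those of $L^2(\Lambda)$, and $C$ denotes a constant that may change between occurrences.

The pooled arrival times are almost surely distinct. Let $\bar V_k^J(t)$ be the average output of the $k$ arrivals nearest to $t$ among the replications in $J$, with ties going to the earlier arrival. If there are fewer than $k$ arrivals, we average all of them, an empty average being zero. The neighbors are the arrivals in an interval centered at $t$, which we call the *neighbor interval*. It is closed unless a tie removes its right endpoint, so such intervals with a common center are nested.

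Write $\bar V_k$ when $J=[n]$ and $\bar V_k^{-j}$ when $J=[n]\setminus\{j\}$. Given deterministic limits $1\le k_L\le k_U\le\infty$, which may depend on $n$, let $k^\star$ be the smallest minimizer in $[k_L,k_U]$ of
$$\mathrm{CV}(k)=\frac1n\sum_{j=1}^n\sum_{i=1}^{M_j}\big(Y_{ij}-\bar V_k^{-j}(t_{ij})\big)^2.\tag{2}$$
Up to normalization, this is Algorithm 1 of Lin et al. (2019). Let $s_k^2(t)$ be the sample variance of the outputs averaged in $\bar V_k(t)$.

We also need a population version of the estimator. For $0<u<\mu$, let $B(t,u)$ be the smallest closed interval centered at $t$ with $\Lambda$-mass $u$. For $u\ge\mu$, let $B(t,u)=\mathbb R$. Let $A_ug(t)$ be the $\Lambda$-average of $g$ over $B(t,u)$, and put
$$v_u=A_uv,\qquad b(u)=\|v_u-v\|^2.$$

Let $d(s,t)$ be the $\Lambda$-mass of the segment joining $s$ and $t$. As in the covering argument of Stone (1977),
$$\Lambda\{t:s\in B(t,u)\}\le\Lambda\{t:d(s,t)\le u\}\le2u.\tag{3}$$
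Jensen's inequality then gives $\int|A_ug|^pd\Lambda\le2\int|g|^pd\Lambda$ for $p=1,2$. Approximating $g$ by bounded continuous functions shows that $A_ug\to g$ in $L^p(\Lambda)$ as $u\downarrow0$. In particular, $b(u)\to0$.

The radius of $B(t,u)$ is 1-Lipschitz in $t$, and $\Lambda$ has no atoms. Hence $(t,u)\mapsto\mathbf 1_{B(t,u)}$ is uniformly continuous into $L^1(\Lambda)$. It follows that each $v_u$ is bounded and continuous, and that $u\mapsto v_u$ is continuous in the supremum norm on $(0,\infty)$ and constant for $u\ge\mu$.

## 4. Asymptotic Properties of the Cross-Validated Estimator

We first identify the times at which consistency holds. We then study the estimator locally and the CV score globally, and combine the two.

Let $W_2$ denote the quadratic Wasserstein distance. A time $\tau$ in the support of $\Lambda$ is *regular* if, with $B_u=B(\tau,u)$ and $u\downarrow0$,
$$\mathrm E\big[Z(B_u)^2;\,N(B_u)\ge2\big]=o(u),\qquad\int_{B_u}W_2^2(F_t,F_\tau)\,\Lambda(dt)=o(u).\tag{4}$$

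**Remark 1.** By Hölder's inequality, the first condition holds if $Z$ has all moments and $\Pr\{N(B_u)\ge2\}=O(u^{1+\alpha})$ for some $\alpha>0$. The second holds if $F_t$ is weakly continuous at $\tau$ with continuous second moment. Some local condition is needed even for deterministic $k$. With unit-rate Poisson arrivals and $Y_i=\mathbf 1\{t_i\ge\tau\}$, the estimator at an interior time $\tau$ tends to $1/2$.

**Lemma 1.** *$\Lambda$-almost every time is regular.*

**Proof.** We use the differentiation theorem (Mattila 1995, chapter 2): for a finite measure $\nu$ and $\Lambda$-almost every $\tau$, the ratio $\nu(B_u)/u$ tends to the density at $\tau$ of the $\Lambda$-absolutely continuous part of $\nu$.

Apply this to $W_2^2(F_t,G)\Lambda(dt)$ for $G$ in a countable $W_2$-dense set. The triangle inequality gives the second condition in (4).

For the first condition, let $\Delta>0$ be the smallest gap between arrivals in a replication, with $\Delta=\infty$ if $M\le1$. Put $\nu_m(I)=\mathrm E[Z\,Z(I);\Delta\le1/m]$. These measures are absolutely continuous with respect to $\Lambda$ and decrease to zero, so their densities decrease to zero almost everywhere. The expectation in (4) is at most $\nu_m(B_u)$ once $B_u$ is shorter than $1/m$. Divide by $u$, let $u\downarrow0$, and then let $m\to\infty$. □

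**Lemma 2.** *Let $\tau$ be regular.*

*(a) For fixed $k$, the outputs of the $k$ nearest neighbors of $\tau$ converge in distribution to $k$ independent draws from $F_\tau$.*

*(b) For every $\epsilon>0$, there are $K$ and $\delta>0$ such that, for all large $n$,*
$$\Pr\Big\{\max_{K\le k\le\delta n}|\bar V_k(\tau)-v(\tau)|>\epsilon\Big\}<\epsilon.$$

*(c) Suppose $k_n\to\infty$, $k_n/n\to0$, and $\sqrt{k_n}\sup_{u\le2k_n/n}|v_u(\tau)-v(\tau)|\to0$. For any random integers $\kappa$ with $\kappa/k_n\xrightarrow{p}1$,*
$$\sqrt\kappa\,\big(\bar V_\kappa(\tau)-v(\tau)\big)\Rightarrow\mathcal N(0,\sigma^2(\tau)),\qquad s_\kappa^2(\tau)\xrightarrow{p}\sigma^2(\tau).$$

**Proof.** By (4) and convexity of $W_2^2$, the mixture $\bar F_u=u^{-1}\int_{B_u}F_t\,\Lambda(dt)$ tends to $F_\tau$ in $W_2$. Thus it converges weakly, and $y^2$ is uniformly integrable as $u\downarrow0$. Moreover, if $|f|\le C(1+|y|)$ and $I\subset B_u$, then
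$$\mathrm E\big[\xi(f;I)^2\big]=\mathrm E\,\xi(f^2;I)+o(u),\tag{5}$$
because the two random variables agree unless $N(B_u)\ge2$.

(a) Let $x(t)$ be the mass of the interval centered at $\tau$ with endpoint $t$. Consider the points $(nx(t_{ij}),Y_{ij})$. Their mean measure on $[0,a]\times\cdot$ is $a\bar F_{a/n}$, which converges weakly to $aF_\tau$. By (4), the expected number of these points that come from replications contributing more than one tends to zero.

These are the conditions of the Poisson limit theorem for superpositions of independent, uniformly sparse point processes (Kallenberg 2002, theorem 16.18). The limit has intensity $dx\,F_\tau(dy)$, and its first $k$ marks are i.i.d. with law $F_\tau$.

(b) Fix a small $\eta>0$ and let $f\in\{1,y^+,y^-\}$. Choose $\delta$ so that, for $u\le2\delta$, we have $|\int f\,d\bar F_u-\int f\,dF_\tau|\le\eta$ and $\mathrm E[\xi(f;B_u)^2]\le Cu$. Apply Chebyshev's inequality on the grid $u_l=(1+\eta)^lK/(2n)\le2\delta$, $l\ge0$. With probability at least $1-C/(\eta^3K)$,
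$$\left|\frac{\xi_{[n]}(f;B_{u_l})}{nu_l}-\int f\,dF_\tau\right|\le2\eta\quad\text{for all }l\text{ and all three }f.$$
On this event, the case $f=1$ places the neighbor interval for each $k\in[K,\delta n]$ between two grid intervals of mass $(1+O(\eta))k/n$. The cases $f=y^\pm$ and monotonicity then give $\bar V_k(\tau)=v(\tau)+O(\eta)$. Take $\eta$ small and then $K$ large.

(c) Put $u=k_n/n$, $f=y-v(\tau)$, and $S(I)=\xi_{[n]}(f;I)-n\mathrm E\xi(f;I)$. By (5), $\operatorname{Var}\xi(f;B_u)=u\sigma^2(\tau)+o(u)$. The Lindeberg condition holds because
$$\mathrm E\big[\xi(f;B_u)^2;|\xi(f;B_u)|>\epsilon\sqrt{k_n}\big]\le u\int_{|f|>\epsilon\sqrt{k_n}}f^2d\bar F_u+o(u)=o(u).$$
Hence $S(B_u)/\sqrt{k_n}\Rightarrow\mathcal N(0,\sigma^2(\tau))$.

Let $B_\pm=B_{(1\pm\eta)u}$. By Chebyshev's inequality, the neighbor interval for $\kappa$ lies between $B_-$ and $B_+$ with probability tending to one.

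A pointwise totally ordered class of functions is a VC-subgraph class. For such a class with envelope $H$, the expected supremum of the absolute centered sum over $n$ i.i.d. observations is at most $C\sqrt{n\mathrm EH^2}$ (van der Vaart and Wellner 1996, theorems 2.6.7 and 2.14.1). Apply this separately to $\xi(f^+;I\setminus B_-)$ and $\xi(f^-;I\setminus B_-)$, as $I$ ranges over the centered intervals between $B_-$ and $B_+$. By (5), the envelope $\xi(|f|;B_+\setminus B_-)$ has second moment $2\eta u\sigma^2(\tau)+o(u)$. Therefore
$$\mathrm E\sup_I|S(I)-S(B_u)|\le C\sqrt{\eta k_n}+o(\sqrt{k_n}).$$
Also, $n\mathrm E\xi(f;I)=n\Lambda(I)(v_{\Lambda(I)}(\tau)-v(\tau))=o(\sqrt{k_n})$ uniformly over these $I$. Letting $\eta\downarrow0$ proves asymptotic normality.

Finally, let $X=\xi(y^2;B_\pm)$. By (4) and uniform integrability, $\limsup_n u^{-1}\mathrm E[X;X>D]\to0$ as $D\to\infty$. The variance of $X\mathbf 1\{X\le D\}$ is $O(Du)$. Hence
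$$\xi_{[n]}(y^2;B_\pm)/k_n\xrightarrow{p}(1\pm\eta)\int y^2dF_\tau.$$
Sandwiching the neighbor interval and letting $\eta\downarrow0$ gives the limit of $s_\kappa^2(\tau)$. □

Lemma 2(b) covers all intermediate values of $k$ at once. It remains to understand CV at the two extremes.

**Lemma 3.** *(a) For each $\delta>0$, almost surely and uniformly in $k\ge\delta n$,*
$$\|\bar V_k-v_{k/n}\|_\infty\to0,\qquad\mathrm{CV}(k)-\Sigma-b(k/n)\to0.$$

*(b) For fixed $k$, $\mathrm{CV}(k)\ge(1+1/k)\Sigma-o_p(1)$. If $\mathrm E\sum_iY_i^4<\infty$, then $\mathrm{CV}(k)\xrightarrow{p}(1+1/k)\Sigma$.*

**Proof.** (a) For $f\in\{1,y^+,y^-\}$, the Glivenko–Cantelli argument gives $\xi_{[n]}(f;I)/n\to\mathrm E\xi(f;I)$ uniformly over intervals, almost surely. Also, $\max_jZ_j/n\to0$ almost surely.

Thus, with or without replication $j$, the neighbor interval at $t$ has mass $\min(k/n,\mu)+o(1)$ and is nested with $B(t,k/n)$. Both $\bar V_k(t)$ and $\bar V_k^{-j}(t)$ therefore equal $v_{k/n}(t)+o(1)$, uniformly in $t$, $j$, and $k\ge\delta n$. The family $\{v_u:u\ge\delta\}$ is compact in the supremum norm. The strong law consequently gives $n^{-1}\xi_{[n]}((y-v_u)^2)\to\Sigma+b(u)$ uniformly on it.

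(b) Say that an arrival *uses* an arrival $q$ if $q$ is one of its neighbors in (2). List the users on one side of $q$, moving outward. If the $r$th belongs to replication $j$, then
$$r\le k+M_j,\tag{6}$$
because fewer than $k$ arrivals of other replications lie between it and $q$.

Let $H_D$ be (2) with each squared error capped at $D$. By (1), Lemmas 1 and 2(a), and dominated convergence, $\mathrm EH_D$ tends to a limit $h_D$. By monotone convergence, $h_D\uparrow(1+1/k)\Sigma$ as $D\to\infty$.

Let $H_{D,m}$ retain only the terms with $M_j\le m$. By (6), deleting replication $l$ changes $nH_{D,m}$ by at most $D(1+2k+2m)M_l$. The Efron–Stein inequality bounds a variance by the sum of the expected squared changes under deletion, so $\operatorname{Var}H_{D,m}=O(1/n)$. Since $\mathrm E|H_D-H_{D,m}|\le D\,\mathrm E[M;M>m]$, we obtain $H_D\xrightarrow{p}h_D$. The lower bound follows from $\mathrm{CV}(k)\ge H_D$.

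For the upper bound, let $c_q$ count the users of $q$. Summing (6) over both sides of $q$ shows that $c_q^2$ is at most four times the sum of $k+M_j$ over its users. Each arrival uses at most $k$ others, so
$$\sum_qc_q^2\le4k\sum_jM_j(k+M_j)=O_p(n).$$
A prediction error is at most twice the largest absolute output involved. Hence
$$\mathrm{CV}(k)-H_D\le\frac4n\sum_q(1+c_q)Y_q^2\mathbf 1\{4Y_q^2>D\}.$$
By the Cauchy–Schwarz inequality and the fourth-moment assumption, this tends to zero in probability as $n\to\infty$ and then $D\to\infty$. □

**Theorem 1.** *Suppose Assumption 1 holds, $k_L/n\to0$, $k_U\to\infty$, and at least one of the following is true: (i) $k_L\to\infty$; (ii) $\liminf k_U/n>0$; (iii) $\mathrm E\sum_iY_i^4<\infty$.*

*(a) $\bar V_{k^\star}(\tau_0)\xrightarrow{p}v(\tau_0)$ at every regular $\tau_0$, and hence at $\Lambda$-almost every $\tau_0$.*

*(b) If $\Sigma>0$, then $k^\star\xrightarrow{p}\infty$.*

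*(c) If the support of $\Lambda$ is a compact interval and $v$ is not $\Lambda$-almost everywhere constant, then $k^\star/n\to0$ almost surely.*

**Proof.** Fix $0<\delta'<\delta$. For large $n$, if $k^\star>\delta n$, then $\lceil\delta'n\rceil$ is also in the search range. Lemma 3(a) then gives $b(k^\star/n)\le b(\delta')+o(1)$. Letting $\delta'\downarrow0$ yields
$$b(k^\star/n)\,\mathbf 1\{k^\star>\delta n\}\to0\quad\text{almost surely}.\tag{7}$$

We start with (b). Fix $K$. Under (i), eventually $k^\star\ge K$. Under (ii), choose a small $\delta'$ with $b(\delta')<\Sigma/K$. By Lemma 3, $\lceil\delta'n\rceil$ has a smaller score than every $k<K$ with probability tending to one. Under (iii), the same is true of $K$. In both cases the competitor is in the search range when $k^\star<K$ and $n$ is large. Thus $\Pr\{k^\star<K\}\to0$.

For (a), take $K$ and $\delta$ from Lemma 2(b), which handles $K\le k^\star\le\delta n$. If $\Sigma>0$, the event $k^\star<K$ is negligible by (b). If $\Sigma=0$, then (4) forces $\sigma(\tau_0)=0$, and Lemma 2(a) gives consistency for each $k<K$.

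It remains to treat $k^\star>\delta n$. If $b(u)=0$, then $v$ agrees almost everywhere with the continuous function $v_u$, and regularity gives
$$v(\tau_0)=\lim_{w\downarrow0}A_wv(\tau_0)=\lim_{w\downarrow0}A_wv_u(\tau_0)=v_u(\tau_0).$$
Both $b(u)$ and $v_u(\tau_0)$ are continuous in $u$ and constant for $u\ge\mu$. By compactness, (7) implies
$$\big(v_{k^\star/n}(\tau_0)-v(\tau_0)\big)\mathbf 1\{k^\star>\delta n\}\to0.$$
Lemma 3(a) completes the proof of (a).

For (c), it suffices by (7) to show that $b(u)>0$ for all $u>0$. If $b(u)=0$, then $v_u=A_uv_u$ everywhere. At a point $t$ where $v_u$ attains its maximum over the support, this forces $v_u$ to be constant on the support near $t$. The set of maximizers is therefore both open and closed in an interval. Hence $v_u$ is constant there, and $v$ is almost everywhere constant, a contradiction. □

**Remark 2.** Taking $k_L=k_U$ gives consistency for deterministic $k$ throughout the range $k\to\infty$, $k/n\to0$. Taking $k_L=1$ and $k_U=\infty$ gives unrestricted search.

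Assumption 1 concerns replication totals, so it is stronger than the condition $\mathrm EY_i^2<\infty$ of Lin et al. (2019). For deterministic $k$, however, $\mathrm EZ<\infty$ suffices. Replace $Z(B_u)^2$ and $W_2^2$ in (4) by $Z(B_u)$ and $W_1$. Lemma 1 then holds with $\nu_m(I)=\mathrm E[Z(I);\Delta\le1/m]$. The truncation argument that ends the proof of Lemma 2, applied to $1$, $y^+$, and $y^-$, gives consistency.

## 5. The Number of Neighbors Selected by Cross-Validation

To obtain a limit distribution, we must locate $k^\star$ to first order.

**Assumption 2.** $Z$ has moments of all orders, the support of $\Lambda$ is a fixed interval $[0,T]$, and $\Sigma>0$. The function $v$ has bounded variation on $[0,T]$ and is not almost everywhere constant.

Define the integrated squared error and its deterministic approximation by
$$L(k)=\|\bar V_k-v\|^2,\qquad R_n(k)=\frac\Sigma k+b(k/n).$$
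Let $e(t,y)=y-v(t)$, $\hat\Sigma=n^{-1}\xi_{[n]}(e^2)$, and $u_0=\min(1,\mu)/16$.

Changing $v$ on a countable set, we may take it to be right-continuous. Let $|dv|$ be its variation measure and $\omega_u(t)=|dv|(B(t,2u))$. This function is bounded, and (3) gives $\int\omega_u\,d\Lambda\le Cu$. Hence
$$b(u)\le\|\omega_u\|^2\le Cu.\tag{8}$$

**Lemma 4.** *Under Assumption 2, for each $\epsilon>0$, with probability tending to one,*
$$|\mathrm{CV}(k)-\hat\Sigma-L(k)|\le n^\epsilon\sqrt{R_n(k)/n}\quad\text{for all }k\le u_0n.$$

**Lemma 5.** *Suppose Assumption 2 holds, and let $\epsilon>0$ and $\delta_n\to0$. There is a sequence $\eta_n\to0$ such that, with probability tending to one,*

*(a) $|L(k)-R_n(k)|\le\eta_nR_n(k)+n^{-1+\epsilon}$ for all $n^{1/4}\le k\le\delta_nn$;*

*(b) $L(k)\ge\Sigma/(4k)$ for all $k\le n^{1/4}$.*

Appendices B and C contain the proofs.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and, for large $n$, the search range contains a minimizer $k_n^\circ$ of $R_n$. For every $\epsilon>0$, each of $L(k^\star)$, $R_n(k^\star)$, and $\min_{k\ge1}L(k)$ equals*
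$$(1+o_p(1))\,R_n(k_n^\circ)+O_p(n^{-1+\epsilon}).$$

**Proof.** By (8), $R_n(\lceil\sqrt n\rceil)=O(n^{-1/2})$. The proof of Theorem 1(c) shows that $\inf_{u\ge\delta}b(u)>0$ for each $\delta>0$. So $k_n^\circ$ exists for large $n$, is $o(n)$, and is at least a constant times $\sqrt n$.

Theorem 1(c) gives $k^\star=o(n)$ almost surely, and Lemma 3(a) gives the same for the smallest minimizer of $L$. Choose $\delta_n\to0$ so that all three minimizers are at most $\delta_nn$ with probability tending to one.

Combine Lemmas 4 and 5(a) with the inequality
$$n^{\epsilon/4}\sqrt{R/n}\le n^{-\epsilon/2}R+n^{-1+\epsilon}.\tag{9}$$
Uniformly on $[n^{1/4},\delta_nn]$, both $L(k)$ and $\mathrm{CV}(k)-\hat\Sigma$ equal $(1+o_p(1))R_n(k)+O_p(n^{-1+\epsilon})$.

For $k\le n^{1/4}$, Lemmas 4 and 5(b) bound both below by a constant times $n^{-1/4}$, with probability tending to one. This exceeds their values at $k_n^\circ$. All three minimizers therefore lie in $[n^{1/4},\delta_nn]$ with probability tending to one, and the result follows. □

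Theorem 2 reduces the choice of $k$ to the behavior of $b(u)$ near zero. Boundary bias is known to dominate the integrated error of uncorrected local averages (Gasser and Müller 1979). We compute its effect here.

**Assumption 3.** The function $v$ is continuous on $[0,T]$, and $\Lambda$ has a density $\lambda\ge\lambda_{\min}>0$ there. There are finitely many *break points*, including $0$ and $T$, between which $\lambda$ and $v'$ are Lipschitz. At least one of $v'(0+)$ and $v'(T-)$ is nonzero.

**Lemma 6.** *Under Assumption 3, $v_u(t)-v(t)=O(u^2)$ at each $t\in[0,T]$ that is not a break point. Moreover, $b(u)/u^3\to\beta\in(0,\infty)$, where*
$$\beta\ge\frac1{24}\left[\left(\frac{v'(0+)}{\lambda(0+)}\right)^2+\left(\frac{v'(T-)}{\lambda(T-)}\right)^2\right].$$
*Equality holds if there are no interior break points.*

**Proof.** For small $u$, the radius $r$ of $B(t,u)$ is at most $u/\lambda_{\min}$. If $t$ is farther than $u/\lambda_{\min}$ from every break point, symmetry gives
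$$\int_{t-r}^{t+r}(v(s)-v(t))\lambda(s)\,ds=O(r^3)$$
uniformly in $t$. This proves the first claim and shows that such times contribute $O(u^4)$ to $b(u)$.

Near a break point $a$, put $t=a+ux$ with $|x|\le1/\lambda_{\min}$. On the two half-lines, the rescaled density $\lambda(a+uz)$ and response $(v(a+uz)-v(a))/u$ converge locally uniformly to $\lambda_a(z)=\lambda(a\pm)$ and $v'(a\pm)z$. Here the density is zero outside $[0,T]$.

The radius of the rescaled ball also converges, because its mass grows with the radius at rate at least $\lambda_{\min}$. Hence $(v_u(t)-v(t))/u$ converges boundedly to $\psi_a(x)$, the bias at $x$ of the unit-mass average in the limiting model. Thus
$$\beta=\sum_a\int\psi_a(x)^2\lambda_a(x)\,dx.$$

At $a=0$, write $\lambda_+=\lambda(0+)$. For $x<1/(2\lambda_+)$, the unit-mass window is $[0,1/\lambda_+]$. For larger $x$, it is symmetric about $x$. So $\psi_0(x)=v'(0+)(1/(2\lambda_+)-x)^+$, which contributes $v'(0+)^2/(24\lambda_+^2)$. The endpoint $T$ is treated in the same way. □

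**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $c=(\Sigma/(3\beta))^{1/4}$. If $\limsup k_L/n^{3/4}<c<\liminf k_U/n^{3/4}$, then*
$$\frac{k^\star}{n^{3/4}}\xrightarrow{p}c,\qquad n^{3/4}L(k^\star)\xrightarrow{p}\frac{4\Sigma}{3c},\qquad\frac{L(k^\star)}{\min_kL(k)}\xrightarrow{p}1.$$

**Proof.** Write $k=xn^{3/4}$. For any $\delta_n\to0$, Lemma 6 gives
$$n^{3/4}R_n(k)=(1+o(1))\big(\Sigma/x+\beta x^3\big)$$
uniformly in $k\le\delta_nn$. The function $\Sigma/x+\beta x^3$ diverges at zero and infinity and has the unique minimizer $c$, with value $4\Sigma/(3c)$. Hence $k_n^\circ\sim cn^{3/4}$, which lies in the search range. Apply Theorem 2 with $\epsilon<1/4$. □

## 6. Error Measurement for the Cross-Validated Estimator

Away from the break points, the bias is $O((k/n)^2)$ and the standard deviation is of order $k^{-1/2}$. The bias is therefore negligible when $k=o(n^{4/5})$. Theorem 3 shows that the endpoints force CV into this range, so no separate undersmoothing is needed.

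**Theorem 4.** *Under the conditions of Theorem 3, let $\tau_0$ be a regular time that is not a break point. Then*
$$n^{3/8}\big(\bar V_{k^\star}(\tau_0)-v(\tau_0)\big)\Rightarrow\mathcal N\big(0,\sigma^2(\tau_0)/c\big).$$
*If $\sigma(\tau_0)>0$ and $z_{1-\alpha/2}$ is the standard normal quantile, then the interval*
$$\bar V_{k^\star}(\tau_0)\pm z_{1-\alpha/2}\,\frac{s_{k^\star}(\tau_0)}{\sqrt{k^\star}}$$
*covers $v(\tau_0)$ with probability tending to $1-\alpha$.*

**Proof.** Take $k_n=\lceil cn^{3/4}\rceil$. By Lemma 6,
$$\sqrt{k_n}\sup_{u\le2k_n/n}|v_u(\tau_0)-v(\tau_0)|=O(n^{-1/8}).$$
Theorem 3 gives $k^\star/k_n\xrightarrow{p}1$. Apply Lemma 2(c) with $\kappa=k^\star$, and then Slutsky's lemma. □

**Remark 3.** Lin et al. (2019) observe that the sample variance understates the error in their experiments, where $n\le100$ and $k^\star>n$. This does not conflict with Theorem 4, which describes the regime in which $k^\star/n\approx cn^{-1/4}$ is small. The interval should not be relied on outside that regime.

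## 7. A Queueing Example

Consider a first-come, first-served $M(t)/M/1$ queue that starts empty. It has service rate $\theta$ and a positive Lipschitz arrival rate $\lambda$ on $[0,T]$. Let $Y_i$ be the waiting time of customer $i$.

Because arrivals are Poisson, $F_t$ is the law of the workload $U(t)$. The workload is continuous in mean square and has positive variance for $t>0$. Each wait is at most the sum of all service times, so $Z$ has all moments. Since $\Pr\{N(B_u)\ge2\}\le u^2$, Remark 1 shows that every time in $[0,T]$ is regular.

Work balance gives
$$v'(t)=\lambda(t)/\theta-\Pr\{U(t)>0\}.$$
This is Lipschitz because the queue-length chain has bounded transition rates, and $v'(0+)=\lambda(0)/\theta>0$. Assumptions 1–3 therefore hold, with
$$\beta=\frac1{24}\left[\frac1{\theta^2}+\left(\frac1\theta-\frac{\Pr\{U(T)>0\}}{\lambda(T)}\right)^2\right].$$
With unrestricted search, the interval of Theorem 4 is asymptotically valid at every $\tau_0\in(0,T)$. This holds although the probability that the $k^\star$ neighbors come from distinct replications tends to zero.

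## 8. Conclusions

Under Assumption 1, the $k$nn virtual statistic remains consistent at regular times when $k$ is chosen by unrestricted CV on the same sample paths. Under Assumptions 1–3, the selected $k$ is first-order optimal and has order $n^{3/4}$, which gives an asymptotic guide to the search range. The estimator then has a centered normal limit at regular times away from break points.

We have not treated batch arrivals or the bootstrap variance estimator. Theorems 3 and 4 also exclude responses that are flat at both endpoints.

## Appendix A. Concentration and Stability

Assumption 2 holds throughout the appendices, and suprema over $t$ are taken on $[0,T]$.

We use the stochastic domination notation of Erdős et al. (2013). Write $X\prec a$, or $X=O_\prec(a)$, if for all $\epsilon,D>0$ we have $\Pr\{|X|>n^\epsilon a\}\le n^{-D}$ for large $n$, uniformly in all other parameters. Polynomially many such bounds hold simultaneously, and $\max_jZ_j\prec1$. If $a\ge n^{-C}$ is deterministic and $|X|\le n^C(1+\max_jZ_j)^2$, then $X\prec a$ implies $(\mathrm E|X|^p)^{1/p}=O(n^\epsilon a)$ for all $p$ and $\epsilon$.

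We need two moment inequalities for $p\ge2$ (Hall and Heyde 1980, chapter 2). For independent centered variables, Rosenthal's inequality states that
$$\mathrm E\Big|\sum X_j\Big|^p\le C_p\Big[\Big(\sum\mathrm EX_j^2\Big)^{p/2}+\sum\mathrm E|X_j|^p\Big].$$
For martingale differences, Burkholder's inequality gives $(\mathrm E|\sum X_j|^p)^{2/p}\le C_p\sum(\mathrm E|X_j|^p)^{2/p}$.

**Lemma 7.** *Let $J\subset[n]$ and $|J|=m$. If $|f(t,y)|\le(1+|y|)|g(t)|$, then*
$$\xi_J(f)-m\mathrm E\xi(f)\prec\sqrt m\,\|g\|+\|g\|_\infty.\tag{10}$$
*The bound is uniform in $f$ and $g$, so it applies conditionally when they depend only on replications outside $J$. For $f\in\{1,y,e\}$, simultaneously over all intervals $I$,*
$$\xi_J(f;I)-m\mathrm E\xi(f;I)\prec\sqrt{m\Lambda(I)}+1.\tag{11}$$

**Proof.** Since $|\xi(f)|\le Z\max_i|g(t_i)|$, we have $\mathrm E|\xi(f)|^p\le C_p\|g\|_\infty^p$ and
$$\mathrm E[\xi(f)^2]\le n^\epsilon\|g\|^2+\|g\|_\infty^2\,\mathrm E[Z^2;Z^2>n^\epsilon].$$
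The last expectation is $O(1/n)$. Rosenthal's and Markov's inequalities, with $p$ large, give (10).

For (11), divide $[0,T]$ into $n$ cells of mass $\mu/n$. Apply (10) to $f^+$ and $f^-$ on each interval that is a union of cells. Any interval lies between two such unions differing by at most two cells. Truncating $|f|$ at $n^\epsilon$ shows that each cell contributes $O(n^\epsilon)$ to $m\mathrm E\xi(|f|)$. Monotonicity gives (11). □

Fix $k\le u_0n$ and put $u=k/n$. For $|J|\ge n/3$, define
$$k_J=\lceil u|J|\rceil,\qquad g_J=\bar V_{k_J}^J,$$
and let $I_J(t)$ be the corresponding neighbor interval. Scaling the number of neighbors with $|J|$ keeps the target $v_u$ fixed. If $u(n-|J|)<1$, then $k_J=k$. In particular, $g_{[n]}=\bar V_k$ and $g_{[n]\setminus\{j\}}=\bar V_k^{-j}$.

**Lemma 8.** *Let $J'\subset J$, $|J'|\ge n/3$, and $h=|J\setminus J'|$. Then*
$$\sup_t|\Lambda(I_J(t))-u|\prec\frac{\sqrt k}n,\qquad\|g_J-v_u\|_\infty\prec k^{-1/2},\tag{12}$$
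$$\|g_J-g_{J'}\|_\infty\prec\frac{\sqrt{uh}+1}k.\tag{13}$$
*If $k_J=k_{J'}$, then also $\Lambda\{g_J\ne g_{J'}\}\prec uh$.*

**Proof.** By (11), $J$ contains at least $k_J$ arrivals outside an event of probability $O(n^{-D})$ for every $D$. Write $I=I_J(t)$. Then
$$k_J-|J|\Lambda(I)\prec\sqrt{|J|\Lambda(I)}+1,$$
which gives the first bound in (12).

Let $f=y-v_u(t)$, with $t$ held fixed. The intervals $I$ and $B(t,u)$ are nested, and $v-v_u(t)$ integrates to zero over $B(t,u)$. Hence $\int_I(v-v_u(t))\,d\Lambda\prec\sqrt k/n$. By (11), $\xi_J(f;I)\prec\sqrt k$, which is the second bound.

For (13), let $H=J\setminus J'$ and $I'=I_{J'}(t)$. We have
$$k_J\big(g_J(t)-g_{J'}(t)\big)=\xi_H(f;I)+\big[\xi_{J'}(f;I)-\xi_{J'}(f;I')\big]-(k_J-k_{J'})\big(g_{J'}(t)-v_u(t)\big).$$
The first term is $O_\prec(h\sqrt k/n+\sqrt{uh}+1)$, and $h\sqrt k/n\le\sqrt{uh}$. Because $I$ and $I'$ are nested, the bracket is a sum of
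$$|k_J-k_{J'}-N_H(I)|\prec\sqrt{uh}+1$$
terms, each $O_\prec(1)$. The last term is $O_\prec((uh+1)k^{-1/2})$, and $uh\le k$. These bounds hold simultaneously in $t$, proving (13).

If $k_J=k_{J'}$, the estimators agree at $t$ unless $I_J(t)$ contains an arrival $s$ from $H$. In that case (12) gives $d(s,t)\prec u$. There are $O_\prec(h)$ such arrivals, so (3) proves the final claim. □

## Appendix B. Proof of Lemma 4

We delete successively smaller blocks of replications. This dyadic device comes from the stability bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020). Here it is applied to the rescaled estimators $g_J$, using Lemma 8.

Put
$$Q(g)=\|g-v\|^2,\qquad\ell_j(g)=\xi_j\big((y-g)^2-e^2\big),\qquad\bar\ell_j(g)=\ell_j(g)-Q(g).$$
By (1), $\bar\ell_j(g)$ is centered for deterministic $g$. Also,
$$\mathrm{CV}(k)-\hat\Sigma=\frac1n\sum_jQ(\bar V_k^{-j})+\frac1n\sum_j\bar\ell_j(\bar V_k^{-j}).$$
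All our estimators are $O_\prec(1)$ in the supremum norm. Lemma 8 therefore gives
$$Q(g_J)-Q(g_{J'})\prec h/n\quad\text{when }k_J=k_{J'}\text{ and }uh\le1.\tag{14}$$
Hence the first average is $L(k)+O_\prec(1/n)$.

For the second average, use $(y-g)^2-(y-g')^2=(g'-g)(2y-g-g')$. If $g$ and $g'$ are $O_\prec(1)$ and depend only on replications outside $G$, then (10) gives
$$\sum_{j\in G}\big(\bar\ell_j(g)-\bar\ell_j(g')\big)\prec\sqrt{|G|}\,\|g-g'\|+\|g-g'\|_\infty.\tag{15}$$

Split $[n]$ repeatedly into nearly equal halves. Blocks at level $l$ have size within one of $m_l=n2^{-l}$. Stop at the level $l_0\ge1$ for which $u^{-1/2}\le m_{l_0}<2u^{-1/2}$. Let $g_{j,l}=g_{G^c}$, where $G$ is the level-$l$ block containing $j$, and let $g_{j,0}=v$. Since $\bar\ell_j(v)=0$,
$$\bar\ell_j(\bar V_k^{-j})=\sum_{l=1}^{l_0}\big[\bar\ell_j(g_{j,l})-\bar\ell_j(g_{j,l-1})\big]+\big[\bar\ell_j(\bar V_k^{-j})-\bar\ell_j(g_{j,l_0})\big].$$
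We average over $j$ and bound three kinds of terms.

*The first level.* By (12), $\|g_{j,1}-v\|\prec\sqrt{R_n(k)}$. By (15), this level contributes $O_\prec(\sqrt{R_n(k)/n}+1/n)$.

*The other levels.* Let $G$ be a block at level $l\ge2$, let $G'$ be its parent, and put $m=m_l$. Both $g=g_{G^c}$ and $g'=g_{(G')^c}$ depend only on replications outside $G$. Lemma 8 gives
$$\|g-g'\|_\infty\prec\frac{\sqrt{um}+1}k,\qquad\|g-g'\|\prec\frac{\sqrt{um}}k.$$
The second bound follows from the first if $u|G'|\ge1$. Otherwise, both estimators use $k$ neighbors, and it follows from the last claim of Lemma 8.

Since $m\sqrt u\ge1$, (15) bounds the block sum by $O_\prec(m\sqrt u/k)$. There are $n/m$ blocks and $O(\log n)$ levels. Their total contribution to the average is $O_\prec(\sqrt u/k)=O_\prec((nk)^{-1/2})$.

*The final difference.* A terminal block $G$ satisfies $u|G|\le3\sqrt u<1$, so both estimators use $k$ neighbors. By (14), their values of $Q$ differ by $O_\prec((nk)^{-1/2})$.

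Fix $\epsilon>0$. Call $j\in G$ *exposed* if one of its arrivals is within $d$-distance $n^\epsilon u$ of an arrival from another replication in $G$. By (12), outside an event of probability $O(n^{-D})$, only exposed replications have $\ell_j(\bar V_k^{-j})\ne\ell_j(g_{j,l_0})$. By (13), each such difference is $O_\prec(1/k)$.

Independence and (3) give $\Pr\{j\text{ is exposed}\}\le2\mu|G|n^\epsilon u$. The expected number of exposed replications is therefore at most $Cn^\epsilon\sqrt{nk}$. The counts in different blocks are independent and at most $3\sqrt n$. By Chernoff's inequality, their sum is $O(n^\epsilon\sqrt{nk})$ except with probability $e^{-n^\epsilon}$. Since $\epsilon$ is arbitrary, the final differences contribute $O_\prec((nk)^{-1/2})$.

Because $R_n(k)\ge\Sigma/k$, all these bounds are $O_\prec(\sqrt{R_n(k)/n})$. A union bound over $k$ completes the proof. □

## Appendix C. Proof of Lemma 5

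(a) Let $n^{1/4}\le k\le\delta_nn$ and $u=k/n$. Define the independent, centered random functions
$$X_j(t)=k^{-1}\xi_j(e;B(t,u)),\qquad X=\sum_jX_j.$$

We first linearize the estimator. With $I=I_{[n]}(t)$,
$$\bar V_k(t)-v_u(t)=\frac1k\xi_{[n]}(e;I)+\frac1k\int_I\big(v(s)-v_u(t)\big)\,N_{[n]}(ds).$$
By (12), the symmetric difference of $I$ and $B(t,u)$ consists of at most two intervals of mass $O_\prec(\sqrt k/n)$. By (11), the first term is $X(t)+O_\prec(k^{-3/4})$.

For the second term, (12) allows us to assume $I\subset B(t,2u)$. On $I$, both the supremum and the variation of $v-v_u(t)$ are then at most $\omega_u(t)$. Its integral against $n\Lambda$ is $O_\prec(\omega_u(t)\sqrt k)$, because its integral over $B(t,u)$ vanishes. Integration by parts bounds its integral against $N_{[n]}-n\Lambda$ by
$$2\omega_u(t)\sup_{I'\subset I}|N_{[n]}(I')-n\Lambda(I')|\prec\omega_u(t)\sqrt k,$$
where $I'$ ranges over intervals. Using (8), we conclude that
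$$\|\bar V_k-v_u-X\|\prec k^{-3/4}+n^{-1/2}.\tag{16}$$

Next put $w=v_u-v$ and expand
$$\|X+w\|^2=b(u)+\sum_j\|X_j\|^2+2\sum_j\Big\langle X_j,\sum_{i<j}X_i\Big\rangle+2\langle X,w\rangle.$$
By (3), $\|X_j\|^2\le CZ_j^2u/k^2$ and $\int|X_j|\,d\Lambda\le CZ_j/n$.

*The diagonal sum.* Rosenthal's inequality gives $\sum_j\|X_j\|^2=\Sigma_u/k+O_\prec(1/(k\sqrt n))$, where, with $e_i=e(t_i,Y_i)$,
$$\Sigma_u=\int A_u\sigma^2\,d\Lambda+\mathrm E\sum_{i\ne i'}e_ie_{i'}\,\frac{\Lambda\{t:t_i,t_{i'}\in B(t,u)\}}u.$$
The first term tends to $\Sigma$ as $u\downarrow0$. Each fraction in the second is at most two and vanishes once $u<d(t_i,t_{i'})$. That distance is positive because the support is $[0,T]$. Dominated convergence, with bound $CZ^2$, gives $\Sigma_u\to\Sigma$.

*The off-diagonal sum.* Its terms are martingale differences. By (11), $\|\sum_{i<j}X_i\|_\infty\prec k^{-1/2}$, so each term is $O_\prec(n^{-1}k^{-1/2})$. Burkholder's inequality bounds the sum by $O_\prec((nk)^{-1/2})$.

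*The cross term.* We have $\langle X,w\rangle=n^{-1}\xi_{[n]}(e\,A_u^*w)$, where
$$A_u^*w(s)=u^{-1}\int w(t)\mathbf 1\{s\in B(t,u)\}\,\Lambda(dt).$$
By duality and (3), $\|A_u^*w\|\le\sqrt2\|w\|$ and $\|A_u^*w\|_\infty\le2\|w\|_\infty\le C$. Thus (10) bounds the cross term by $O_\prec(\sqrt{b(u)/n}+1/n)$.

These estimates give $\|X+w\|^2\prec R_n(k)$. Together with (16), they yield
$$L(k)=\frac{\Sigma_u}k+b(u)+O_\prec\Big(\sqrt{R_n(k)/n}+k^{-1/4}R_n(k)\Big).$$
Part (a) follows from (9), $k\ge n^{1/4}$, and $u\le\delta_n$.

(b) For almost every $t$, the time $t$ is regular, and the differentiation theorem gives
$$|v_u(t)-v(t)|\le|dv|(B(t,u))=O(u).$$
Take any sequence $k_n\le n^{1/4}$. Every subsequence has a further subsequence on which $k_n$ is constant or tends to infinity. Along it, Lemma 2(a) or 2(c) shows that $\sqrt{k_n}(\bar V_{k_n}(t)-v(t))$ converges in distribution to a variable with second moment $\sigma^2(t)$. Fatou's lemma gives
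$$\liminf_n\ \min_{k\le n^{1/4}}k\,\mathrm EL(k)\ge\Sigma.$$

By (14) with $h=1$ and the Efron–Stein inequality, $\operatorname{Var}L(k)=O(n^{-7/8})$ uniformly in $k\le n^{1/4}$. Chebyshev's inequality bounds the probability that (b) fails by
$$C\sum_{k\le n^{1/4}}k^2n^{-7/8}=O(n^{-1/8}).\qquad\square$$
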